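# Low Switching Cost Requires Large Policies in Linear Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

When every policy must be reviewed before deployment, one wants the deployed policies to be both few and short. For linear Markov decision processes (MDPs) with dimension $d$, horizon $H$ and $K$ episodes, Gao, Xie, Du and Yang (2021) obtained $\widetilde O(\sqrt{d^3H^4K})$ regret with $O(dH\log K)$ global switches. Each of their policies contains $H$ covariance matrices, although $H$ vectors specify an optimal policy. We determine how far such policies can be compressed.

Our main result is that any algorithm that switches $N$ times among deterministic policies with $b$-bit descriptions, in any encoding, has worst-case regret at least
$$\frac{HK}{\mathrm{poly}(d,\log K)}\cdot\min\Big\{N^{-1/2},\;2^{-O(b/d^2)}\Big\}.$$
Thus, for large $K$, policies of $o(d^2\log K)$ bits need a nearly linear number of switches to achieve $\sqrt K$ regret. This holds even if the learner has unlimited memory and the environment, which chooses the initial states, sees only past trajectories.

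We also give an algorithm that matches this trade-off, up to $\mathrm{poly}(d,H,\log K)$ factors and the constant in the exponent. It retains both guarantees of Gao et al. with $\widetilde O(d^2+dH)$ bits per policy, which is optimal up to logarithmic factors.

## 1 Introduction

In many uses of reinforcement learning (RL), learning and acting happen in different places. A treatment rule is fitted by analysts and then approved by a committee. A controller is trained on a server and then installed on small devices. Each deployment has a price, so one asks for a *low switching cost*. That price also depends on how much must be read, shipped and stored, that is, on the *size* of the policy.

Gao et al. (2021) showed that linear MDPs can be learned with deterministic policies, arbitrary initial states and only $O(dH\log K)$ switches. Their regret is of the same order as that of the fully adaptive algorithm of Jin et al. (2020). Their result leaves two questions.

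1. **Size of the deployed policy.** Their policy evaluates an elliptical bonus whenever it acts, so it carries $\Theta(d^2H)$ numbers. Randomized exploration deploys policies with only $\widetilde O(dH)$ numbers, but redraws them in every episode. Can one algorithm have both small policies and few switches?
2. **Hidden randomness.** It is natural to replace each covariance matrix by a secret random sketch and keep it until the next switch. A sketch is wrong on some states, but these can be exponentially rare. Can an environment that only observes the agent's actions find them, for every possible compression scheme?

We answer both questions. Our contributions are as follows.

- We prove a lower bound that relates regret, switching cost and policy size (Theorem 2). For large $K$, with fewer than $c\,d^2\log K$ bits per policy, regret $\mathrm{poly}(d,H,\log K)\sqrt K$ requires $K/\mathrm{poly}(d,H,\log K)$ switches. The exponential saving of Gao et al. then disappears. The bound needs only two actions and assumes nothing about the form of the policies.
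- We give an algorithm with a matching trade-off (Theorem 1). It shows that all covariance matrices except the first can be removed from the policy. The optimal policy size for the guarantees of Gao et al. is therefore $\widetilde\Theta(d^2+dH)$.

## 2 Related Work

Rare updates triggered by the covariance matrix go back to Abbasi-Yadkori et al. (2011), and Bai et al. (2019) introduced switching cost in RL. For linear MDPs, $O(dH\log K)$ switches were obtained by Gao et al. (2021) and Wang et al. (2021), and with better regret by Qiao et al. (2023) and He et al. (2023). Lower bounds of order $dH$, up to logarithms, appear in Gao et al. (2021), J. Huang et al. (2022) and Zhao et al. (2023). Ruan et al. (2021) showed that adversarial contexts force nearly $d\log K$ switches in linear bandits. Qiao et al. (2022) established the $\log\log K$ rate for tabular MDPs. These switching lower bounds allow policies of any size and grow at most logarithmically in $K$.

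R. Huang et al. (2026) trade batches against the *learner's memory* in multi-armed bandits. We restrict only the deployed policy. Janz et al. (2026) show that one algorithm, ensemble sampling, can fail with $d/2$ ensemble members. Our upper bound estimates the bonus by a maximum of Gaussian perturbations, an idea from Ishfaq et al. (2021) and Ash et al. (2022).

The work closest to our lower bound concerns sketching. A data structure that approximates a quadratic form on *all* vectors needs $\Omega(d^2)$ bits (Woodruff and Yasuda, 2022, Theorem B.1). This counting argument gives no efficient way to find a vector on which a smaller structure errs. Naor and Yogev (2015) attack general Bloom filters, with a number of queries that grows with the inverse error rate.

Hardt and Woodruff (2013) find errors efficiently when the answer depends on the query only through a low-dimensional *linear map*. That assumption is kept in the refinements of Gribelyuk et al. (2025), Ahmadian et al. (2025) and Cohen and Stemmer (2026). We borrow from Hardt and Woodruff the use of Gaussian queries whose covariance is adapted to the second moments of the answers. Our main new ingredient is Lemma 3, which replaces linearity by a bound on description length. Our query count is also only polylogarithmic in the approximation gap, which is needed to obtain the rate $K/\sqrt N$.

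## 3 Preliminaries

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|v\|_A=\sqrt{v^\top Av}$. The letters $c,C$ denote positive absolute constants. The notation $\widetilde O$ hides logarithms of $d,H,K$ and the number of actions. All functions are measurable, and $K\ge3$.

### 3.2 Markov Decision Process

An episodic MDP has a state space $\mathcal S$, a finite action set $\mathcal A$, transitions $\mathbb P_h$ and rewards $r_h\in[0,1]$ for $h\in[H]$. As in Gao et al. (2021), a policy is a deterministic map $\pi:\mathcal S\times[H]\to\mathcal A$. The agent may use private randomness to choose its policies.

In episode $k$ the agent deploys $\pi_k$, and the environment supplies an initial state $x_1^k$. With $V^\pi_h$ and $V_h^*$ the usual value functions,
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big[V_1^*(x_1^k)-V_1^{\pi_k}(x_1^k)\big].$$

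Initial states are produced by a *selector*, a randomized rule that sees the earlier trajectories. It sees neither the policies nor the agent's randomness. A selector that ignores the trajectories is *oblivious*. An *instance* is an MDP together with a selector.

### 3.3 Linear Markov Decision Process

The agent knows a feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|\le1$, and
$$\mathbb P_h(\cdot\mid x,a)=\langle\phi(x,a),\mu_h(\cdot)\rangle,\qquad r_h(x,a)=\langle\phi(x,a),\theta_h\rangle .$$
We assume $\|\theta_h\|\le\sqrt d$, and $\|\int V\,d\mu_h\|\le\sqrt d$ whenever $|V|\le1$.

### 3.4 Switching Cost and Policy Size

The global switching cost is $N^{\rm gl}_{\rm switch}=\sum_{k<K}\mathbb 1\{\pi_k\ne\pi_{k+1}\}$.

An algorithm has **policy size** $b$ if all policies it deploys belong to a set $\Pi$ with $|\Pi|\le2^b$ that is fixed before the first episode. The set may depend on $\phi,H,K$ and on the agent's private randomness. This covers ensembles, neural networks and programs described by $b$ bits, even if they have free access to a secret random string. The agent's own memory and computation are unrestricted.

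## 4 Algorithm and Result

We begin with the positive result. Algorithm 1 keeps the estimates and the update test of Gao et al. (2021), and changes what is deployed.

Let $\Lambda_h^k=I+\sum\phi(x_h,a_h)\phi(x_h,a_h)^\top$, where the sum is over trajectories *recorded* before episode $k$. A *fit* sets $\Lambda_h=\Lambda_h^k$ and $\widetilde V_{H+1}=0$, and computes for $h=H,\dots,1$
$$w_h=\Lambda_h^{-1}\sum\phi(x_h,a_h)\big[r_h+\widetilde V_{h+1}(x_{h+1})\big],\qquad u_h(x,a)=\|\phi(x,a)\|_{\Lambda_h^{-1}},$$
$$U_h(x)=\max_a\big[w_h^\top\phi(x,a)+\beta u_h(x,a)\big].$$
Here $\widetilde V_h$ is $U_h$ clipped to $[0,H]$, and $\beta=CdH\sqrt{\log(2dHK)}$.

Put $\delta=1/(dHK^2)$, $s=\lceil\log_2(2/\delta)\rceil$ and $\tau=\sqrt{2\log(4s(|\mathcal A|+d)/\delta)}$. Let $[v]$ denote the entrywise rounding of a vector $v$ to multiples of $1/(4dK)$. We use three decision rules, each of which plays an action of maximal score.

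- The **greedy rule** has score $[w_h]^\top\phi$.
- The **full rule** with precision $\eta$ has score $[w_h]^\top\phi+\|\Gamma\phi\|$. Here $\Gamma$ is $\beta\Lambda_h^{-1/2}$ rounded entrywise to multiples of $\eta/(4d)$.
- The **sketched rule** has score $[w_h]^\top\phi+\max_{j\le s}\big|[2\beta\xi_j]^\top\phi\big|$. The $\xi_j$ are independent draws from $\mathcal N(0,\Lambda_h^{-1})$, with entries clipped to $[-\tau,\tau]$.

> **Algorithm 1.** Input: a mode, which is Full($\eta$), Sampled($\alpha$) or Sketch. In each episode $k$:
>
> 1. If $k=1$, or if $\Lambda_h^{-1}\not\preceq2(\Lambda_h^k)^{-1}$ for some $h$, compute a new fit and a new *standing policy*. This policy uses sketched rules at steps $2,\dots,H$. At step 1 it uses the full, greedy or sketched rule in the three modes, respectively.
> 2. In modes Full and Sketch, deploy the standing policy and record the trajectory.
> 3. In mode Sampled, do one of the following.
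>    - With probability $\alpha$, deploy the standing policy with a fresh sketched rule at step 1, and record.
>    - With probability $\alpha$, deploy the standing policy and record.
>    - Otherwise, deploy the standing policy without recording.

**Theorem 1.** *There is $b_0=\widetilde O(dH)$ such that Algorithm 1 has the following guarantees on every instance.*

*(a) In mode Full($\eta$) with $\eta\in[1/K,1]$, the policy size is at most $d^2\log_2(12d\beta/\eta)+b_0$. The switching cost is $O(dH\log K)$, and the expected regret is $\widetilde O(\sqrt{d^3H^4K})+\eta K$.*

*(b) Let $2dH\log_2(1+K)\le N\le K$. In mode Sampled($N/(4K)$), the policy size is at most $b_0$. The expected switching cost is at most $N$, and the expected regret is $\widetilde O(\sqrt{d^3H^4}\,K/\sqrt N)$.*

*(c) In mode Sketch, the policy size is at most $b_0$ and the switching cost is $O(dH\log K)$. If the selector is oblivious, the expected regret is $\widetilde O(\sqrt{d^3H^4K})$.*

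Part (a) with $\eta=1/K$ reduces the policy size from $\widetilde O(d^2H)$ to $\widetilde O(d^2+dH)$.

Together, the three parts give $\sqrt K$ regret with any two of the following: policies of $\widetilde O(dH)$ bits, logarithmic switching cost, and adaptive initial states. Section 6 shows that in general one cannot have all three.

## 5 Proof Sketch of Theorem 1

### 5.1 Regret Analysis

Call a rule at step $h$ *accurate at $x$* if its action $a$ satisfies
$$U_h(x)\le w_h^\top\phi(x,a)+2\tau\beta\,u_h(x,a)+1/K.\tag{1}$$
At such a state, the loss from compression is charged to the uncertainty of the action actually played. The usual potential argument then applies.

**Lemma 1.** *Given a fit, a step $h$ and a state $x$, the sketched rule is accurate at $x$ with probability at least $1-\delta$.*

An adaptive selector might steer the agent toward the exceptional states. After the first step, linearity prevents this.

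**Lemma 2.** *For each $h\ge2$ there is a measure $\nu_h$ of total mass at most $2d$ such that $\mathbb P_{h-1}(\cdot\mid x,a)\le\nu_h$ for all $(x,a)$.*

Only step 1 therefore needs protection. Mode Full protects it by storing the matrix. Mode Sampled explores with sketches that the selector has had no chance to study.

### 5.2 Switching Cost Analysis

The standing policy changes only at a fit, and the determinant argument of Gao et al. bounds the number of fits. Each fresh sketch adds at most two switches. Appendix A gives the details.

## 6 Lower Bound

We now state the main result.

**Theorem 2.** *Let $d\ge9$ and $m=\lfloor(d-4)/5\rfloor$. There is a feature map in $\mathbb R^d$ with two actions for which the following holds for all $H\ge2$, $K\ge3$, $N\ge1$ and $b\ge0$. If an algorithm has policy size $b$ and $\mathbb E N^{\rm gl}_{\rm switch}\le N$ on every instance, then on some instance*
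$$\mathbb E\,\mathrm{Regret}(K)\ \ge\ c\,HK\cdot\min\left\{\frac1{d^{3.5}\log^2K\,\sqrt N},\ \frac{2^{-b/m^2}}{d^{9}\log^{3.5}K}\right\}.$$
*This remains true if the agent sees $x_1^k$ before choosing $\pi_k$.*

Even modest goals require large policies. Suppose the regret is at most $HK^{1-\epsilon}$ and the switching cost is at most $K^\epsilon$. Once $K^{\epsilon/2}\ge Cd^9\log^4K$, the theorem forces $b\ge\frac\epsilon2m^2\log_2K$.

The proof counts only the rules used at step 1. For that step, the $O(d^2\log K)$ bits of Theorem 1(a) are thus optimal up to a constant factor when $K\ge(dH)^C$. The remaining term $dH$ is needed for an elementary reason.

**Proposition 1.** *For $d,H\ge2$ there is a two-action feature map on which every algorithm with $b\le\lfloor d/2\rfloor(H-1)/8-1$ has worst-case expected regret at least $K(H-1)/8$.*

Let $R^*(b,N)$ be the minimax expected regret with policy size $b$ and expected switching cost at most $N$, for the worst two-action feature map.

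**Corollary 1.** *Let $d\ge9$, $H\ge2$, $b\ge2b_0$ and $2dH\log_2(1+K)\le N\le K$. With $\kappa=(dH\log K)^C$,*
$$\frac1\kappa\Big(\sqrt K+K\min\{N^{-1/2},2^{-Cb/d^2}\}\Big)\le R^*(b,N)\le\kappa\Big(\sqrt K+K\min\{N^{-1/2},2^{-b/(2d^2)}\}\Big).$$

### 6.1 Proof Sketch of Theorem 2

Put $n=4m$. An initial state is a rescaled pair $(x,y)\in\mathbb R^n\times\mathbb R^m$. Action 0 leads to a rewarding state with probability $\frac12+\Delta$. Action 1 does so with probability $\frac12+\varepsilon\langle\zeta,y-Bx\rangle$. The vector $\zeta$ is unknown, while the matrix $B$ may be revealed to the agent.

Near the subspace $y=Bx$, action 1 is suboptimal and reveals almost nothing. Far from it, action 0 reveals nothing and is suboptimal for many $\zeta$. A selector that finds either kind of mistake can repeat that state until the agent switches. The difficulty is to find a mistake quickly, given only black-box access to an arbitrary function.

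A *patch* is a triple of independent vectors, with $X_0$ uniform on $[-3n,3n]^n$ and $Z_1,Z_2$ uniform on $[-1,1]^n$. Let
$$X=X_0+t_1Z_1+t_2Z_2,$$
where $t$ is independent and uniform on $[-1,1]^2$. Let $g\sim\mathcal N(0,I_m)$ be independent of $X$. For $f:\mathbb R^n\times\mathbb R^m\to[0,1]$ and an invertible $m\times m$ matrix $S$, define
$$p_f(B,S)=\mathbb Ef(X,BX+Sg),\qquad M_f(B,S)=\mathbb E\big[f(X,BX+Sg)(gg^\top-I)\big].$$

The number $v^\top M_fv$ is the rate at which $p_f$ grows when $g$ is stretched along $v$. The key lemma says that one function can react in *every* direction for only a tiny set of matrices $B$, whatever the shape of the noise.

**Lemma 3.** *Let $B\in\mathbb R^{m\times n}$ have independent standard normal entries. For every $f$, $\gamma\in(0,1]$ and $\sigma>0$,*
$$\Pr\big[\exists\text{ invertible }S:\ \|S\|\le\sigma,\ \lambda_{\min}(M_f(B,S))>2\gamma\big]\le\big(2^{12}m^{3/2}\gamma^{-7/2}\sigma\big)^{m^2}.$$

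The idea is that averaging a bounded function over a random two-dimensional patch nearly cancels its gradient. Hence the gradient of a smoothed version of $f$, averaged over a patch inside the subspace, is nearly normal to the subspace. Computing this average uses $3m$ numbers from $B$, whereas a normal vector imposes $4m$ constraints on $B$. With $m$ independent normals, $m^2$ constraints are left over.

We fix the parameters
$$\gamma=\frac1{72m\log K},\qquad\sigma=2^{-14}m^{-3/2}\gamma^{7/2}2^{-b/m^2},\qquad q=\lceil2m^2/\gamma^2\rceil.\tag{2}$$
A point is *near* if $\|y-Bx\|\le3\sqrt m\,\sigma/K$, and *far* if $\sigma/8\le\|y-Bx\|\le1$. A *mistake* is a near point with answer 1 or a far point with answer 0. An *$S$-query* is a fresh sample of $(X,BX+Sg)$.

> **Search.**
>
> 1. Set $S=(\sigma/K)I$ and make one $S$-query.
> 2. While $\|S\|\le\sigma$:
>    - make $q$ $S$-queries, with noise vectors $g_i$ and answers $f_i$;
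>    - let $v$ be a unit eigenvector for the least eigenvalue of $\widehat M=\frac1q\sum_if_i(g_ig_i^\top-I)$;
>    - replace $S$ by $S(I+\gamma vv^\top)$.
> 3. Make one last $S$-query. If the first or the last query is a mistake, return one such query.

**Lemma 4.** *Whatever the answers, Search makes at most $Q=O(m^6\log^4K)$ queries and keeps $\|S\|\le2\sigma$. Suppose the answers come from a $\{0,1\}$-valued $f$ such that*
$$\lambda_{\min}(M_f(B,S))\le2\gamma\quad\text{for all invertible }S\text{ with }\|S\|\le\sigma.\tag{3}$$
*Then Search returns a mistake with probability at least $1/4$.*

Each switch therefore buys only $O(Q)$ informative episodes on average. This is too few to detect a gap of order $1/\sqrt{mNQ}$. Appendix B gives the full proof.

## 7 Conclusion and Future Works

With deterministic policies and adaptive initial states, the covariance matrix in a low-switching policy is necessary at the first step and dispensable afterwards. With much shorter policies, $N$ switches give regret of order $K/\sqrt N$. Several questions remain.

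**Sharper Polynomial Factors.** We have not optimized the powers of $d$, so Theorem 2 is informative only when $K$ exceeds a large polynomial in $d$. The correct powers, and the constant in the exponent of Corollary 1, are open.

**Real-Valued Parameters.** We measure size in bits. It would be interesting to prove a similar bound in terms of the VC dimension of $\Pi$.

**Randomized Policies.** Our selector relies on a policy repeating its action at a repeated state. Theorem 2 makes no claim about policies that draw fresh randomness while acting.

## Appendix A: Upper Bound Proof

### A.1 Known properties of the fits

**Fact 1** (Jin et al., 2020, Lemmas B.2–B.5). *Every fit has $\|w_h\|\le2H\sqrt{dK}$. With probability at least $1-1/K$, every fit is valid, meaning that for all $h,x,a$,*
$$\big|w_h^\top\phi(x,a)-(r_h+\mathbb P_h\widetilde V_{h+1})(x,a)\big|\le\beta u_h(x,a),\qquad\widetilde V_h(x)\ge V_h^*(x).$$

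The only property of the data used in those proofs is that each recorded next state is drawn from $\mathbb P_h$ given the past. This holds here because recording is decided before the episode. Clipping at 0 as well as at $H$ does not affect the proofs.

**Fact 2** (elliptical potential; Jin et al., 2020, Lemma D.2). *For each $h$, the sum of $\|\phi(x_h^k,a_h^k)\|^2_{(\Lambda_h^k)^{-1}}$ over recorded episodes is at most $2d\log(1+K)$.*

**Fact 3** (Gao et al., 2021, Lemma 2). *If $0\prec\Lambda\preceq\Lambda'$ and $\Lambda^{-1}\not\preceq2(\Lambda')^{-1}$, then $\det\Lambda'\ge2\det\Lambda$.*

Since $1\le\det\Lambda_h^k\le(1+K)^d$, there are at most $dH\log_2(1+K)$ fits after the first. If $K'$ episodes are recorded, then the update test, Fact 2 and Cauchy–Schwarz give
$$\sum_{k\text{ recorded}}\ \sum_hu_h(x_h^k,a_h^k)\le2H\sqrt{dK'\log(1+K)}.\tag{4}$$
Here $u_h$ refers to the fit in force in episode $k$.

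### A.2 Accuracy of the decision rules

*Proof of Lemma 1.* Let $a^*$ attain $U_h(x)$. Before clipping, $\xi_j^\top\phi(x,a)\sim\mathcal N(0,u_h(x,a)^2)$, and each entry of $\xi_j$ has variance at most 1. A standard normal has absolute value at least $1/2$ with probability greater than $1/2$. So, except with probability $2^{-s}+2s(|\mathcal A|+d)e^{-\tau^2/2}\le\delta$, all of the following hold:

- no entry is clipped;
- $2\max_j|\xi_j^\top\phi(x,a^*)|\ge u_h(x,a^*)$;
- $\max_j|\xi_j^\top\phi(x,a)|\le\tau u_h(x,a)$ for every $a$.

Rounding changes each score by at most $1/(4K)$. Comparing the score of the chosen action with that of $a^*$ gives (1). ∎

For the full rule, rounding changes each score by at most $\eta/4$. It therefore satisfies (1) at every state, with $\eta$ in place of $1/K$.

*Proof of Lemma 2.* We use a barycentric spanner (Awerbuch and Kleinberg, 2008). Among bases of the span of the features that consist of features, choose $\{\phi(x^i,a^i)\}$ with absolute determinant at least half the supremum. By Cramer's rule, every feature is a combination of these with coefficients in $[-2,2]$. Hence $\nu_h=2\sum_i\mathbb P_{h-1}(\cdot\mid x^i,a^i)$ has the required properties. ∎

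### A.3 Proof of Theorem 1

**Size and switches.** A greedy or sketched rule consists of at most $(s+1)d$ bounded, rounded numbers, so it takes $\widetilde O(d)$ bits. Each entry of $\Gamma$ takes at most $12d\beta/\eta$ values. This gives the size bounds. The switching bounds follow from the number of fits. In mode Sampled, fresh rules add at most $2\alpha K=N/2$ switches in expectation.

**Regret decomposition.** Episodes with an invalid fit contribute at most $H$ to the expected regret. For a valid fit, put
$$D_h(x,a)=\widetilde V_h(x)-(r_h+\mathbb P_h\widetilde V_{h+1})(x,a).$$
By telescoping and Fact 1,
$$V_1^*(x_1)-V_1^\pi(x_1)\le\mathbb E_\pi\sum_hD_h(x_h,a_h),$$
$$D_h(x,a)\le\min\big\{H,\ U_h(x)-w_h^\top\phi(x,a)+\beta u_h(x,a)\big\}.\tag{5}$$
In particular, $D_h\le(2\tau+1)\beta u_h+1/K$ wherever the rule is accurate.

Fix $h\ge2$. By Lemma 1 and Fubini's theorem, the set of states where a given fit's sketched rule is inaccurate has expected $\nu_h$-measure at most $2d\delta$. There are at most $K$ fits. By Lemma 2, any given episode thus meets an inaccurate state at step $h$ with probability at most $2d\delta K$. Such visits contribute at most $2d\delta K^2H^2=2H$ in total.

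**Part (a).** Summing (5) over episodes and applying (4) bounds the expected regret by
$$2(2\tau+1)\beta H\sqrt{dK\log(1+K)}+\eta K+O(H).$$

**Part (c).** Condition on the sequence of initial states. By Lemma 1 and a union bound over fits, the rule at step 1 is inaccurate at $x_1^k$ with probability at most $K\delta$. The bound of part (a) follows without the term $\eta K$.

**Part (b).** Condition on the past and on $x=x_1^k$. For the analysis, draw a fresh sketched rule in every episode. Let $a'$ be its action at $x$, and let $a^\circ$ be the greedy action. Then
$$w_1^\top\phi(x,a')\le w_1^\top\phi(x,a^\circ)+1/K.$$
The fresh rule is independent of $x$ given the past, so Lemma 1 and (5) yield
$$D_1(x,a^\circ)\le\beta u_1(x,a^\circ)+2\tau\beta\,\mathbb Eu_1(x,a')+2/K+H\delta.$$

Let $G_k^\circ$ and $G_k'$ be the conditional expectations of $\sum_hu_h(x_h,a_h)$ under the standing and the fresh policy. Up to terms totalling $O(H)$ over all episodes, either policy has expected regret at most $(2\tau+1)\beta(G_k^\circ+G_k')$.

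Episode $k$ contributes $\alpha(G_k^\circ+G_k')$ to the left side of (4) in conditional expectation. Since $\mathbb EK'=2\alpha K$, Jensen's inequality bounds the expected regret by
$$\frac{(2\tau+1)\beta}{\alpha}\cdot2H\sqrt{2\alpha dK\log(1+K)}+O(H)=\widetilde O\big(\sqrt{d^3H^4}\,K/\sqrt N\big).\qquad∎$$

## Appendix B: Analysis for Lower Bound

### B.1 Two smoothing lemmas

For $G:\mathbb R^m\to[0,1]$, write $M(G)=\mathbb E[G(g)(gg^\top-I)]$.

**Lemma 5.** *For every such $G$:*

1. *$\|M(G)\|\le1$.*
2. *If $\|E\|_F\le1/2$, then $\|M(G\circ(I+E))-M(G)\|\le8\|E\|_F$.*
3. *For a unit vector $v$ and $\gamma\ge0$, $\ \mathbb EG((I+\gamma vv^\top)g)\le\mathbb EG(g)+\gamma\,v^\top M(G)v+2\gamma^2$.*

*Proof.* Fix a unit vector $v$ and put $\chi=\langle v,g\rangle$. All derivatives below are taken on the Gaussian density after a change of variables, so $G$ need not be smooth.

(1) The variable $\chi^2-1$ has mean 0 and variance 2. Replacing $G$ by $G-\frac12$ gives $|v^\top M(G)v|\le\sqrt2/2$.

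(2) For $\lambda\in[0,1]$, let $T=I+\lambda E$ and $A=T^{-1}E$. Then $\|A\|_F\le2\|E\|_F$, and
$$\frac d{d\lambda}\mathbb E\big[G(Tg)(\chi^2-1)\big]=\mathbb E\Big[G(Tg)\big\{(\chi^2-1)(g^\top Ag-\operatorname{tr}A)-2\chi\langle v,Ag\rangle\big\}\Big].$$
Since $\operatorname{Var}(g^\top Ag)\le2\|A\|_F^2$, Cauchy–Schwarz bounds the absolute value by $4\|A\|_F$. Integrate over $\lambda$.

(3) Let $e(\lambda)=\mathbb EG((I+\lambda vv^\top)g)$. Then $e'(0)=v^\top M(G)v$, and
$$e''(\lambda)=(1+\lambda)^{-2}\,\mathbb E\big[G((I+\lambda vv^\top)g)(\chi^4-5\chi^2+2)\big].$$
The polynomial has mean 0 and variance 26. Hence $|e''(\lambda)|\le\sqrt{26}/2<4$ for $\lambda\ge0$, and Taylor's theorem applies. ∎

The next lemma is a local form of the classical smoothing property of Radon-type transforms (cf. Natterer, 1986). Its bound does not depend on the size of $\nabla F$.

**Lemma 6.** *If $F:\mathbb R^n\to[-1,1]$ is continuously differentiable, then for a random patch,*
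$$\mathbb E\,\big\|\mathbb E_t\nabla F(X_0+t_1Z_1+t_2Z_2)\big\|^2\le7n.$$

*Proof.* All points involved lie in $[-3n-2,3n+2]^n$. After multiplying by a smooth cutoff, we may assume that $F$ is supported in $[-3n-3,3n+3]^n$. Then $\|F\|_{L^2}^2\le(6n+6)^n$.

For fixed $Z_1,Z_2$, the function $x\mapsto\mathbb E_t\partial_iF(x+t_1Z_1+t_2Z_2)$ has Fourier transform
$$\mathrm i\,\xi_i\,\widehat F(\xi)\operatorname{sinc}\langle\xi,Z_1\rangle\operatorname{sinc}\langle\xi,Z_2\rangle,\qquad\operatorname{sinc}z=\frac{\sin z}z.$$
The variable $\langle\xi,Z_j\rangle$ has density at most $1/(2|\xi_i|)$, and $\int\operatorname{sinc}^2=\pi$. Thus $\mathbb E\operatorname{sinc}^2\langle\xi,Z_j\rangle\le\pi/(2|\xi_i|)$.

By independence and Plancherel's theorem, the function has expected squared $L^2$ norm at most $\frac{\pi^2}4\|F\|_{L^2}^2$. The density of $X_0$ is at most $(6n)^{-n}$. So each coordinate contributes at most $\frac{\pi^2}4(1+\frac1n)^n<7$. ∎

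### B.2 Proof of Lemma 3

We first prove that, for each fixed invertible $S$,
$$\Pr\big[\lambda_{\min}(M_f(B,S))>\gamma\big]\le\big(88\sqrt m\,\gamma^{-5/2}\big)^{m^2}|\det S|^m.\tag{6}$$

**Step 1: reduction to smooth $f$.** Choose smooth, compactly supported, $[0,1]$-valued functions $f_\ell$ converging to $f$ almost everywhere. For every $B$, the vector $(X,BX+Sg)$ has a density, so $M_{f_\ell}(B,S)\to M_f(B,S)$. By Fatou's lemma, it suffices to prove (6) for smooth, compactly supported $f$.

**Step 2: a gradient identity.** For a unit vector $v$, define
$$\psi_v(x,y)=\mathbb E_g\big[f(x,y+Sg)\langle g,v\rangle\big],\qquad W(x,y)=\mathbb E_g\big[f(x,y+Sg)(gg^\top-I)\big].$$
Neither function depends on $B$. We have $|\psi_v|\le1$, and $\|W\|\le1$ by Lemma 5(1). Gaussian integration by parts gives $S^\top\nabla_y\psi_v=Wv$.

For a patch $P$, put
$$a(P,v)=\mathbb E_t\,(\nabla_x\psi_v)(X,BX),\qquad u(P,v)=\mathbb E_t\,W(X,BX)\,v.$$
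These depend on $B$ only through $BX_0$, $BZ_1$ and $BZ_2$. With $F(x)=\psi_v(x,Bx)$, the chain rule gives
$$\mathbb E_t\nabla F(X)=a(P,v)+B^\top S^{-\top}u(P,v).\tag{7}$$

Draw independent patches $P_1,\dots,P_m$, independent of $B$. For $j=1,\dots,m$, choose a unit vector $v_j\perp u_1,\dots,u_{j-1}$ by a fixed measurable rule, and set $u_j=u(P_j,v_j)$ and $a_j=a(P_j,v_j)$. Let $R=\sqrt{28n/\gamma}$, and let $\mathcal E$ be the event that for every $j$,
$$\langle u_j,v_j\rangle\ge\gamma/2\qquad\text{and}\qquad\|a_j+B^\top S^{-\top}u_j\|\le R.\tag{8}$$

**Step 3: a lower bound on $\Pr[\mathcal E]$.** Fix $B$ with $\lambda_{\min}(M_f(B,S))>\gamma$, and condition on $P_1,\dots,P_{j-1}$. The variable $\langle u_j,v_j\rangle$ is at most 1 and has mean $v_j^\top M_f(B,S)v_j>\gamma$. So the first condition in (8) holds with probability at least $\gamma/2$.

By (7), Lemma 6 and Markov's inequality, the second condition fails with probability at most $7n/R^2=\gamma/4$. Therefore
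$$\Pr[\mathcal E]\ge(\gamma/4)^m\Pr\big[\lambda_{\min}(M_f(B,S))>\gamma\big].$$

**Step 4: an upper bound on $\Pr[\mathcal E]$.** The patches consist of $3m$ vectors. Condition on them and on the restriction of $B$ to their span. This fixes all $v_j,u_j,a_j$. Since $n=4m$, there are orthonormal vectors $o_1,\dots,o_m$ orthogonal to that span. The vectors $Bo_i$ remain independent and standard normal.

Let $U$ be the matrix with columns $u_j$. If $\mathcal E$ is still possible under the conditioning, then
$$|\det U|=\prod_j\operatorname{dist}\big(u_j,\operatorname{span}(u_1,\dots,u_{j-1})\big)\ge\prod_j\langle u_j,v_j\rangle\ge(\gamma/2)^m.$$

On $\mathcal E$, taking inner products with $o_i$ in (8) places $U^\top S^{-1}Bo_i$ in a fixed cube of side $2R$. So $Bo_i$ lies in a fixed set of volume at most $(4R/\gamma)^m|\det S|$. The Gaussian density is at most $2^{-m}$, and hence
$$\Pr[\mathcal E]\le(2R/\gamma)^{m^2}|\det S|^m.$$
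Together with Step 3 and $R\le11\sqrt{m/\gamma}$, this proves (6).

**Step 5: all matrices $S$ at once.** Let $\mathfrak m(dS)=|\det S|^{-m}\,dS$. This measure is invariant under left multiplication by invertible matrices. Define
$$\mathcal T(B)=\{S\text{ invertible}:\ \|S\|\le2\sigma,\ \lambda_{\min}(M_f(B,S))>\gamma\}.$$
When (6) is integrated against $\mathfrak m$, the determinants cancel. The set $\{\|S\|\le2\sigma\}$ has Lebesgue measure at most $(4\sigma)^{m^2}$, so
$$\mathbb E\,\mathfrak m(\mathcal T(B))\le\big(352\sqrt m\,\gamma^{-5/2}\sigma\big)^{m^2}.$$

Suppose that $S$ witnesses the event in Lemma 3. Apply Lemma 5(2) to $G(g)=\mathbb E_Xf(X,BX+Sg)$. It shows that $S(I+E)\in\mathcal T(B)$ whenever all entries of $E$ lie in $[-\gamma/(8m),\gamma/(8m)]$. By invariance and $|\det(I+E)|\le2^m$,
$$\mathfrak m(\mathcal T(B))\ge\big(\gamma/(8m)\big)^{m^2}.$$
Markov's inequality and $8\cdot352<2^{12}$ complete the proof. ∎

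### B.3 Proof of Lemma 4

Each iteration multiplies $\det S$ by $1+\gamma$ and multiplies $\|S\|$ by at most 2. The determinant starts at $(\sigma/K)^m$ and is at most $\sigma^m$ while the loop continues. So the number of iterations is at most
$$1+\frac{m\log K}{\log(1+\gamma)}\le\frac{3m\log K}\gamma.$$
With (2), this proves the first claim.

Now assume (3), and condition on the start of an iteration. Write $M=M_f(B,S)$. Then
$$\mathbb E\|\widehat M-M\|_F^2\le\frac{\mathbb E\|gg^\top-I\|_F^2}q=\frac{m^2+m}q\le\gamma^2.$$
Since $v^\top Mv\le\lambda_{\min}(M)+2\|\widehat M-M\|$, we get $\mathbb E\,v^\top Mv\le4\gamma$. By Lemma 5(3), the iteration raises $p_f(B,S)$ by at most $6\gamma^2$ in expectation. The total expected increase is at most $18\gamma m\log K=1/4$.

Let $p_0$ be the probability that the first answer is 1. The last answer is then 0 with probability at least $3/4-p_0$.

By Markov's inequality, the first query fails to be near with probability at most $1/9$. The final matrix has $\sigma<\|S\|\le2\sigma$. So the last query fails to be far with probability at most
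$$\Pr\big[|\mathcal N(0,1)|<1/8\big]+4m\sigma^2\le1/8.$$
The probabilities that the first and the last query are mistakes thus sum to at least $\frac34-\frac19-\frac18>\frac12$. One of them is at least $1/4$. ∎

### B.4 Construction

**Features.** The state space is $\mathbb R^{5m}\cup\{s_+,s_-\}$ and the actions are $0,1$. Identify $\mathbb R^{5m}$ with a coordinate subspace of $\mathbb R^d$, and let $e_+,e_-,e_0,e_1$ be four further coordinate vectors. With $\bar z=z\,\mathbb 1\{\|z\|\le1\}$, set
$$\phi(s_\pm,a)=e_\pm,\qquad\phi(z,0)=e_0,\qquad\phi(z,1)=(e_1+\bar z)/\sqrt2.$$
This map depends only on $d$.

**Transitions and rewards.** For $\Delta\in[0,\frac14]$ and $\omega\in\mathbb R^{5m}$ with $\|\omega\|\le\frac14$, let $\theta_h=e_+$. Let $\mu_h$ be supported on $\{s_+,s_-\}$, with
$$\mu_h(s_\pm)=e_\pm+\big(\tfrac12\pm\Delta\big)e_0+\sqrt2\,\big(\tfrac12e_1\pm\omega\big).$$
For $|V|\le1$ we have $\|\int Vd\mu_h\|^2\le6\le d$, so this is a linear MDP.

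Both $s_\pm$ are absorbing, and only $s_+$ gives reward. From $z$, the two actions reach $s_+$ with probabilities $\frac12+\Delta$ and $\frac12+\langle\omega,\bar z\rangle$. The worse action costs $H-1$ times the difference.

**The matrix $B$.** Let $L=200m^{5/2}$. To a policy $\pi$, associate the function $f_\pi(x,y)=\pi((x,y)/L,1)$. Call $(B,\Pi)$ *good* if $\|B\|_F\le4m$ and (3) holds for every $f_\pi$ with $\pi\in\Pi$.

Let $B$ be standard Gaussian. The first requirement fails with probability at most $1/4$, by Markov's inequality. By Lemma 3 and (2), the second fails with probability at most $2^b\cdot4^{-m^2}2^{-b}\le1/4$.

We can therefore fix $B$ so that $(B,\Pi)$ is good with probability at least $1/2$ over the agent's initial randomness. From now on we condition the agent on this event. This at most doubles its expected regret and its expected switching cost.

**Parameters.** Put
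$$\Phi=13N(Q+1),\qquad\Delta=\min\Big\{\frac{2^{-15}}{\sqrt{m\Phi}},\ \frac{\sigma}{2^{17}m^4}\Big\},\qquad\varepsilon=\frac{32\Delta}\sigma.$$
For $\zeta\in\{0\}\cup\{\pm1\}^m$, let $\mathcal M_\zeta$ be the MDP with $\omega_\zeta=\varepsilon L(-B^\top\zeta,\zeta)$. Then $\|\omega_\zeta\|\le1000\varepsilon m^4\le\frac14$, and
$$\langle\omega_\zeta,(x,y)/L\rangle=\varepsilon\langle\zeta,y-Bx\rangle.$$

The selector presents a point $(x,y)$ as the state $(x,y)/L$. Every presented point will have $\|x\|\le32m^{3/2}$. Every presented far point therefore gives a state in the unit ball.

**The selector.** If $\Phi>K/2$, the selector always presents one fixed point $(0,y)$ with $\|y\|=\sigma$.

If $\Phi\le K/2$, it works in rounds. A round runs Search with one query per episode, taking the agent's first action as the answer. If no mistake is returned, the round ends. Otherwise the selector repeats the mistaken point, and the round ends with the first episode in which the agent answers it differently.

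In both cases the selector is the same for all $\zeta$.

### B.5 Minimax Lower Bound

Let $\mathbf P_\zeta$ and $\mathbb E_\zeta$ refer to the whole interaction with $\mathcal M_\zeta$. In episode $k$, let $a_k$ be the first action and let $\rho_k=y-Bx$ for the presented point. Let $K_1$ count the episodes with $a_k=1$, and let $K_0$ count those with $a_k=0$ at a far point.

**Lemma 7.** *We have*
$$\mathbb E_0[K_0+K_1]\ge K/2\qquad\text{and}\qquad\mathbb E_0\sum_k\mathbb 1\{a_k=1\}\|\rho_k\|^2\le17m\sigma^2\Phi.$$

*Proof.* If $\Phi>K/2$, then $K_0+K_1=K$ and $\sum_k\|\rho_k\|^2=K\sigma^2\le2\Phi\sigma^2$. So assume $\Phi\le K/2$.

Consider a round other than the first, and let $\pi$ be the policy of the episode preceding it. Draw the round's random vectors in advance. Call the round *successful* if Search, run on $f_\pi$ with these vectors, returns a mistake. By Lemma 4, this has conditional probability at least $1/4$ given the past.

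A successful round cannot end while the agent keeps $\pi$. So every successful round, except possibly the last, contains a switch. If $J$ rounds are started, then $(\mathbb E_0J-1)/4\le2N+1$. Hence $\mathbb E_0J\le13N$.

Call an episode *wasted* if the selector is repeating a mistaken point and the agent repeats its answer. Each round has at most $Q+1$ other episodes. So at least $K-\Phi\ge K/2$ episodes are wasted in expectation. Each is counted by $K_0+K_1$, which proves the first claim.

For the second claim, each query satisfies $\mathbb E[\|\rho_k\|^2\mid\text{past}]=\|S\|_F^2\le4m\sigma^2$. The episode that ends a repetition duplicates one query of its round. So the episodes that are not wasted contribute at most $8m\sigma^2\Phi$. A wasted episode with $a_k=1$ is at a near point, and all of these together contribute at most $K\cdot9m\sigma^2/K^2\le9m\sigma^2\Phi$. ∎

*Proof of Theorem 2.* In $\mathcal M_0$, action 1 always costs $(H-1)\Delta$. If $\mathbb E_0K_1\ge K/4$, the regret in $\mathcal M_0$ is at least $(H-1)\Delta K/4$, which suffices. Otherwise $\mathbb E_0K_0\ge K/4$ by Lemma 7, and we assume this from now on.

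Let $\operatorname{avg}$ denote the average over $\zeta\in\{\pm1\}^m$. The models differ only in the first transition after action 1. For $|\lambda|\le\frac14$,
$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac12+\lambda)\big)\le3\lambda^2.$$
Also $\operatorname{avg}\langle\zeta,\rho\rangle^2=\|\rho\|^2$. The chain rule and Lemma 7 give
$$\operatorname{avg}\mathrm{KL}(\mathbf P_0\|\mathbf P_\zeta)\le3\varepsilon^2\cdot17m\sigma^2\Phi\le2^{16}m\Phi\Delta^2\le2^{-14}.$$
By the inequalities of Pinsker and Jensen, $\operatorname{avg}\mathrm{TV}(\mathbf P_0,\mathbf P_\zeta)\le1/128$.

Let $Y_\zeta\in[0,K]$ count the episodes with $a_k=0$ at a far point where $\varepsilon\langle\zeta,\rho_k\rangle\ge2\Delta$. In $\mathcal M_\zeta$, each such episode costs at least $(H-1)\Delta$.

Since $\operatorname{avg}\langle\zeta,\rho\rangle^4\le3\|\rho\|^4$, the Paley–Zygmund inequality and symmetry show that $\langle\zeta,\rho\rangle\ge\|\rho\|/2$ for at least a $3/32$ fraction of all $\zeta$. At a far point, $\varepsilon\|\rho\|/2\ge2\Delta$. Hence
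$$\operatorname{avg}\mathbb E_\zeta Y_\zeta\ \ge\ \operatorname{avg}\mathbb E_0Y_\zeta-\frac K{128}\ \ge\ \frac3{32}\cdot\frac K4-\frac K{128}=\frac K{64}.$$

In either case, some $\mathcal M_\zeta$ gives the conditioned agent expected regret at least $(H-1)\Delta K/64$. The original agent suffers at least half of this. Finally, by Lemma 4 and (2),
$$\sqrt{m\Phi}=O\big(m^{3.5}\log^2K\,\sqrt N\big),\qquad\frac{\sigma}{m^4}=\Omega\Big(\frac{2^{-b/m^2}}{m^9\log^{3.5}K}\Big).$$
This is the stated bound. No step required $\pi_k$ to be chosen before $x_1^k$ is seen. ∎

### B.6 Remaining proofs

*Proof of Proposition 1.* Take a tabular MDP with $\ell=\lfloor d/2\rfloor$ states, two actions, coordinate features and uniform transitions. At each of the $\ell(H-1)$ pairs $(h,x)$ with $h\ge2$, a uniformly random action has reward 1 and the other has reward 0.

By Hoeffding's inequality, a fixed policy is wrong on fewer than a quarter of these pairs with probability at most $e^{-\ell(H-1)/8}$. By a union bound, with probability at least $1/2$ every policy in $\Pi$ is wrong on at least a quarter of them. On that event, each episode has regret at least $(H-1)/4$. ∎

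*Proof of Corollary 1.* The lower bound follows from Theorem 2, the inequality $m\ge d/13$, and the standard $\Omega(\sqrt K)$ bound for two-armed Bernoulli bandits. Such bandits are contained in the construction with a fixed initial state.

For the upper bound, take the better of Theorem 1(b) and Theorem 1(a) with
$$\eta=\max\big\{1/K,\ 12d\beta\,2^{-b/(2d^2)}\big\}.$$
If this $\eta$ exceeds 1, use a fixed policy in place of part (a). Its regret is at most $HK\le\eta HK$. ∎
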